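# A SHORT PROOF OF THE ASYMPTOTIC MINIMAX CHARACTER OF THE SAMPLE DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Dvoretzky, Kiefer and Wolfowitz [1] proved that the sample distribution function (d.f.) is asymptotically minimax, among all randomized estimators, for a d.f. on the line. We give a short proof of their three theorems, which keep here their numbers 3, 4 and 5. The lower bounds come from an a priori distribution that does not depend on the sample size. Its a posteriori distribution is exactly that of a set of uniform order statistics, so the ordinary central limit theorem replaces both the density expansions of [1] and the later theory of limit experiments.

Section 1 fixes the setting. Section 2 proves the two inequalities needed, so that no lemma of [1] is assumed. Section 3 treats the probability that the maximum deviation exceeds a given level. Section 4 treats nondecreasing functions of that deviation, under the integrability condition of [1]. Section 5 treats integrated weight functions, for continuous d.f.'s and measurable procedures, under the integrability conditions of [1] but without its continuity condition. Section 6 compares the argument with earlier ones.

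**1. Introduction and preliminaries.** Let $\mathfrak F$ be the class of d.f.'s on the line and $\mathfrak F_c$ the class of continuous ones. The observations $X^{(n)}=(X_1,\dots,X_n)$ are independent with d.f. $F$, and $S_n$ is their sample d.f. A *procedure* $\phi$ assigns to each value of $X^{(n)}$ a probability law for a real function $g$, the estimate, which need not be a d.f. The joint law of any finitely many values of $g$ must be a Borel function of the sample. We write $D_n$ for the class of procedures, $\phi_n^*$ for the procedure $g=S_n$, and $\|f\|=\sup|f|$.

If $\|g-F\|$ is not measurable, the supremum may be taken over the rationals. This changes nothing for $S_n$, and our lower bounds for this loss use $g$ only at integers. The measurability needed for integrated losses is stated in Section 5.

Let $\alpha_n(t)=\sqrt n\,(S_n(t)-t)$, $0\le t\le1$, for a sample from the uniform law on $[0,1]$. Applying the quantile function of $F$ to that sample, we may suppose that

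$$\sqrt n\,(S_n(x)-F(x))=\alpha_n(F(x)).\tag{1.1}$$

Thus $\sqrt n\|S_n-F\|\le\|\alpha_n\|$, with equality if $F$ is continuous. Let $w$ be the Wiener process and $B(t)=w(t)-tw(1)$ the Brownian bridge.

Besides the strong law, the central limit theorem, Doob's maximal inequality and standard measure theory, we use two classical facts.

**(K)** $\|\alpha_n\|$ converges in law to $\|B\|$, which has a continuous d.f. (Kolmogorov [2], Doob [3], Donsker [4]).

**(P)** If random vectors converge in law to a limit with a continuous d.f., their d.f.'s converge uniformly (Pólya; see [5], Lemma 2.11). Hence the probabilities of rectangles converge uniformly.

Finally, let $W\ge0$ be nondecreasing on $[0,\infty)$. Put $W(\infty)=\lim_{r\to\infty}W(r)$ and $r_s=\inf\{r\ge0:W(r)>s\}$, with $\inf\emptyset=\infty$. For a random variable $Y$ with values in $[0,\infty]$ we have $EW(Y)=\int_0^\infty P\{W(Y)>s\}\,ds$, and so

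$$\int_0^\infty P\{Y>r_s\}\,ds\ \le\ EW(Y)\ \le\ \int_0^\infty P\{Y\ge r_s\}\,ds.\tag{1.2}$$

Equality holds when $Y$ has no atoms.

**2. Two lemmas.** Lemma 1 is a special case of Anderson's inequality [6], and also of the rearrangement inequality of [7]. We need it only for rectangles, where a one-dimensional induction in the spirit of Birnbaum [8] suffices.

LEMMA 1. *Let $0<t_1<\dots<t_k<1$ and $r_1,\dots,r_k\ge0$. Then $P\{|B(t_j)-c_j|\le r_j,\ j\le k\}$ is largest when $c_1=\dots=c_k=0$.*

PROOF. Since $B(t)$ has the law of the process $(1-t)\,w(t/(1-t))$, it is enough to prove the statement for $w$ at times $0<u_1<\dots<u_k$.

If $\xi$ has a centered normal density $f$, the function $h(x)=P\{|x+\xi|\le r\}$ is even and vanishes at infinity. Also $h'(x)=f(x+r)-f(x-r)\le0$ for $x\ge0$. This settles the case $k=1$, and shows that

$$h(x)=\int_0^\infty 1\{|x|\le a\}\,|h'(a)|\,da .$$

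For $k>1$, take $\xi=w(u_k)-w(u_{k-1})$ and $r=r_k$. Conditioning on the path up to time $u_{k-1}$, we find that the probability in question equals

$$\int_0^\infty P\{|w(u_j)-c_j|\le r_j,\ j<k;\ \ |w(u_{k-1})-c_k|\le a\}\,|h'(a)|\,da .$$

The two conditions on $w(u_{k-1})$ confine it to an interval of half-length at most $\min(r_{k-1},a)$. When all $c_j$ vanish, the interval is centered and has exactly this half-length. By induction, the integrand is then largest for every $a$. ∎

Lemma 2 was proved in [1] with an unspecified constant factor. The best factor is due to Massart [9], and Reeve [10] removed a restriction on $r$ in the one-sided bound. The martingale below is Reeve's. He finds its parameter by a saddle-point argument, whereas we write the parameter down. Le Boudec [11] has also simplified Reeve's proof; we have seen only part of the abstract of [11] and claim no priority over it.

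LEMMA 2. *For all $n$ and all $r>0$,*

$$P\{\sup_t\alpha_n(t)>r\}\le e^{-2r^2},\qquad P\{\|\alpha_n\|>r\}\le2e^{-2r^2}.$$

PROOF. The second bound follows from the first by reflecting the sample about $\frac12$. Put $\delta=r/\sqrt n$. We first find $\lambda>0$ such that

$$(t+\delta)\log(1+\lambda/t)\ \ge\ \log(1+\lambda)+2\delta^2\qquad\text{for all }t>0.\tag{2.1}$$

The function $\psi(u)=u/(e^u-1)$ on $(0,\infty)$ has $\psi'<0$. It is convex, because

$$\psi''(u)=\frac{e^u}{(e^u-1)^3}\sum_{m\ge3}\frac{(m-2)u^m}{m!}.$$

Take $\lambda=-\delta/\psi'(4\delta)$. With $u=\log(1+\lambda/t)$, the left side of (2.1) is $\lambda\psi(u)+\delta u$. This is convex in $u$ and stationary at $u=4\delta$. It is therefore at least $4\delta p+4\delta^2$, where $p=\lambda/(e^{4\delta}-1)$.

Next, $\ell(u)=\log(1+p(e^u-1))$ satisfies $\ell(0)=0$, $\ell'(0)=p$ and $\ell''=\ell'(1-\ell')\le\frac14$ for $u\ge0$. (This is Hoeffding's computation [12].) Hence $\log(1+\lambda)=\ell(4\delta)\le4\delta p+2\delta^2$, and (2.1) follows.

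Now let $\Lambda(t)=(1+\lambda/t)^{nS_n(t)}$ for $0<t\le1$, the sample being uniform. Given $S_n$ on $[t,1]$, the variable $nS_n(t')$ for $t'<t$ is binomial with parameters $nS_n(t)$ and $t'/t$. So $\Lambda(t')$ has conditional mean $\Lambda(t)$. Thus $\Lambda$ is a martingale as $t$ decreases from $1$, with mean $(1+\lambda)^n$.

If $\sup\alpha_n>r$, then $S_n(t)>t+\delta$ at some rational $t>0$, and there $\Lambda(t)\ge(1+\lambda)^ne^{2r^2}$ by (2.1). Doob's maximal inequality bounds the probability of this by $e^{-2r^2}$. ∎

For a nonnegative function $W$, write $I(W)=\int_0^\infty W(r)\,re^{-2r^2}dr$.

COROLLARY 2. *Let $W\ge0$ be nondecreasing with $I(W)<\infty$. Let $(Y_n,Y)$ be either $(\|\alpha_n\|,\|B\|)$, or $(|\alpha_n(z)|,|B(z)|)$ with $0<z<1$. Then $EW(Y_n)\le8I(W)$ and $EW(Y_n)\to EW(Y)$.*

PROOF. By Lemma 2, $P\{Y_n\ge r_s\}\le2e^{-2r_s^2}$. Applying (1.2) to a variable with density $4re^{-2r^2}$ gives $\int_0^\infty2e^{-2r_s^2}ds=8I(W)$. By (K) or the central limit theorem, both $P\{Y_n>r_s\}$ and $P\{Y_n\ge r_s\}$ tend to $P\{Y>r_s\}$. Now use (1.2) and dominated convergence. ∎

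**3. Asymptotic minimax character of $\phi_n^*$ for zero-one weight functions.** This section contains the main step.

THEOREM 3. *For every $r>0$, the two quantities*

$$\sup_{F\in\mathfrak F_c}P_F\{\sqrt n\|S_n-F\|>r\},\qquad\inf_{\phi\in D_n}\sup_{F\in\mathfrak F_c}P_{F,\phi}\{\sqrt n\|g-F\|>r\}$$

*tend to the same positive limit $P\{\|B\|>r\}$. In particular their ratio tends to $1$.*

If $\mathfrak F_c$ is enlarged to $\mathfrak F$, the first quantity is unchanged, by (1.1). The second cannot decrease, and cannot exceed the first. Hence:

COROLLARY 3. *Theorem 3 remains true with $\mathfrak F$ in place of $\mathfrak F_c$.*

A word on the choice of the a priori distribution may help. As in [1], we use d.f.'s that are linear on each of $k+1$ cells. In [1] the cell probabilities are made to concentrate near equality, at a rate tied to $n$. But $S_n$ has the same risk at every continuous $F$, so there is no special point at which to concentrate. It is enough that all the cell probabilities be small, and a uniform choice achieves this for large $k$.

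Fix $k\ge1$. Let $T_1<\dots<T_k$ be the ordered values of $k$ independent uniform points of $(0,1)$, and put $T_0=0$, $T_{k+1}=1$. Let $F_T\in\mathfrak F_c$ be the d.f. with

$$F_T(j)=T_j\qquad(0\le j\le k+1)$$

that is linear between consecutive integers. Given $T$, let $X_1,X_2,\dots$ be independent with d.f. $F_T$. From now on, $P$ and $E$ without subscripts include the randomness of $T$, and $B$ is independent of everything else. Put

$$R_j=nS_n(j)+j,\qquad N=R_{k+1}=n+k+1,\qquad m_j=R_j/N .$$

By the strong law, the limits $t_j=\lim_n m_j$ exist and equal $T_j$ almost surely. We write $t_j$ when they are regarded as functions of the sequence of observations.

LEMMA 3. *For almost every sequence of observations, the a posteriori law of $\big(\sqrt n\,(T_j-m_j)\big)_{j\le k}$ given $X^{(n)}$ converges weakly to the law of $\big(B(t_j)\big)_{j\le k}$.*

PROOF. The a priori density of $T$ is constant. The density of $F_T$ on the cell $(j,j+1)$ is $T_{j+1}-T_j$, and this cell contains $R_{j+1}-R_j-1$ observations. So the a posteriori density of $T$ is proportional to

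$$\prod_{j=0}^k(T_{j+1}-T_j)^{R_{j+1}-R_j-1}.$$

This is the Dirichlet law of the uniform order statistics of ranks $R_1,\dots,R_k$ in a sample of size $N-1$. Equivalently, it is the law of $(\Gamma_{R_j}/\Gamma_N)_{j\le k}$, where $\Gamma_1,\Gamma_2,\dots$ are the partial sums of independent standard exponential variables. Now

$$\sqrt N\Big(\frac{\Gamma_{R_j}}{\Gamma_N}-m_j\Big)=\frac N{\Gamma_N}\Big[\frac{\Gamma_{R_j}-R_j}{\sqrt N}-m_j\,\frac{\Gamma_N-N}{\sqrt N}\Big].$$

Apply the central limit theorem to the $k+1$ independent blocks $\Gamma_{R_{j+1}}-\Gamma_{R_j}$. Since $R_j/N\to t_j$, the brackets converge jointly in law to $w(t_j)-t_jw(1)=B(t_j)$. Finally, $N/\Gamma_N\to1$ and $n/N\to1$. ∎

PROOF OF THEOREM 3. By (1.1) and (K), the first quantity tends to $P\{\|B\|>r\}$, which is at least $P\{|B(\frac12)|>r\}>0$. The second is no larger than the first. It remains to bound from below the maximum risk of an arbitrary sequence $\phi_n\in D_n$. Put

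$$Y_n=\sqrt n\,\max_{1\le j\le k}|g(j)-T_j|\ \le\ \sqrt n\,\|g-F_T\|,\qquad M_k=\max_{1\le j\le k}|B(T_j)| .$$

Given $X^{(n)}$, the estimate $g$ is independent of $T$. Therefore, for any $r\ge0$,

$$P\{Y_n\le r\mid X^{(n)}\}\ \le\ \sup_{c\in\mathbb R^k}P\Big\{\max_j|\sqrt n\,(T_j-m_j)-c_j|\le r\ \Big|\ X^{(n)}\Big\}.$$

By Lemma 3 and (P), the right side converges almost surely to the corresponding supremum for the vector $(B(t_j))$. By Lemma 1 that supremum is attained at $c=0$, so it equals $P\{M_k\le r\mid T\}$. Taking expectations gives

$$\liminf_{n\to\infty}P\{Y_n>r\}\ \ge\ P\{M_k>r\}\qquad(r\ge0).\tag{3.1}$$

The maximum risk of $\phi_n$ is at least its average over $F_T$, hence at least $P\{Y_n>r\}$.

Now take the $k$ uniform points to be the first $k$ terms of one infinite independent sequence. That sequence is almost surely dense and $B$ is continuous, so

$$M_k\uparrow\|B\|\quad\text{almost surely as }k\to\infty.\tag{3.2}$$

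Thus the right side of (3.1) increases to $P\{\|B\|>r\}$. ∎

The a priori distribution above is that of Bayes's billiard table [13], with $k$ dividing balls instead of one. Bounding risks by means of a fixed a priori law and the asymptotic normality of the a posteriori law goes back at least to Le Cam [14].

**4. Monotone functions of the maximum deviation.** As in [1], the general case is reduced to the zero-one case. The reduction is immediate here, because (3.1) holds for all $r$ with the same a priori distribution.

THEOREM 4. *Let $W\ge0$ be nondecreasing on $[0,\infty)$ and not identically zero, with $\int_0^\infty W(r)\,re^{-2r^2}dr<\infty$. Then*

$$\sup_{F\in\mathfrak F_c}E_FW(\sqrt n\|S_n-F\|)\quad\text{and}\quad\inf_{\phi\in D_n}\sup_{F\in\mathfrak F_c}E_{F,\phi}W(\sqrt n\|g-F\|)$$

*tend to the same finite positive limit $EW(\|B\|)$. In particular their ratio tends to $1$.*

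The argument given for Corollary 3 yields:

COROLLARY 4. *Theorem 4 remains true with $\mathfrak F$ in place of $\mathfrak F_c$.*

PROOF OF THEOREM 4. By (1.1) and Corollary 2, the first quantity tends to $EW(\|B\|)<\infty$. This limit is positive, since $\|B\|$ is unbounded and $W(r)>0$ for large $r$.

The maximum risk of any $\phi_n$ is at least $EW(Y_n)$, with $Y_n$ as in Section 3. By (1.2), Fatou's lemma and (3.1),

$$\liminf_nEW(Y_n)\ \ge\ \int_0^\infty\liminf_nP\{Y_n>r_s\}\,ds\ \ge\ \int_0^\infty P\{M_k>r_s\}\,ds .$$

By (3.2), the last integral increases with $k$ to $\int_0^\infty P\{\|B\|>r_s\}\,ds=EW(\|B\|)$. ∎

**5. Integrated weight functions.** Let $W(y,z)\ge0$ be a Borel function on $[0,\infty)\times(0,1)$, nondecreasing in $y$. In this section $D_n$ consists of the procedures for which the law of $g(x)$ is a Borel function of $(x,X^{(n)})$, and the risk is

$$r_n(F,\phi)=\int E_{F,\phi}\,W\big(\sqrt n\,|g(x)-F(x)|,\,F(x)\big)\,dF(x).$$

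If $g(x)$ is jointly measurable, for instance if the estimates are right-continuous, this is the expectation of the integrated loss.[^1] By (1.1), for every $F\in\mathfrak F_c$,

$$r_n(F,\phi_n^*)=\int_0^1e_n(z)\,dz,\qquad e_n(z)=EW(|\alpha_n(z)|,z).$$

THEOREM 5. *Suppose that $W$ is not almost everywhere zero, and that:*

(i) *for each $\epsilon\in(0,\frac12)$ there is a function $V_\epsilon$ with $I(V_\epsilon)<\infty$ such that $W(y,z)\le V_\epsilon(y)$ for all $y$ and $\epsilon<z<1-\epsilon$;*

(ii) $\displaystyle\lim_{\epsilon\to0}\,\sup_n\Big(\int_0^\epsilon+\int_{1-\epsilon}^1\Big)e_n(z)\,dz=0.$

*Then $\sup_{F\in\mathfrak F_c}r_n(F,\phi_n^*)$ and $\inf_{\phi\in D_n}\sup_{F\in\mathfrak F_c}r_n(F,\phi)$ tend to the same finite positive limit*

$$L=\int_0^1EW(|B(z)|,z)\,dz.$$

*In particular their ratio tends to $1$.*

Conditions (i) and (ii) are conditions (b) and (c) of Theorem 5 in [1]. The continuity condition (a) of that theorem is not needed.

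PROOF. By (i) and Corollary 2, $e_n(z)\to EW(|B(z)|,z)$ for each $z$, and the convergence is bounded on every interval $(\epsilon,1-\epsilon)$. By (ii) and Fatou's lemma, the two end intervals contribute uniformly little to $\int e_n$ and to $L$. Hence $\int e_n\to L<\infty$. Also $L>0$, because $B(z)$ has a positive density.

For the lower bound, keep the a priori distribution of Section 3 and let $\phi_n$ be any sequence of procedures. Draw one more observation $X_0$ from $F_T$, and put

$$Z=F_T(X_0),\qquad Y_n'=\sqrt n\,|g(X_0)-Z| .$$

Then $Z$ is uniform and independent of $T$, and the average of $r_n(F_T,\phi_n)$ is $EW(Y_n',Z)$. Write $X_0=J+\theta$, with $J$ an integer and, almost surely, $0<\theta<1$. Then $Z=(1-\theta)T_J+\theta T_{J+1}$. Put

$$\beta_k=(1-\theta)B(T_J)+\theta B(T_{J+1}).$$

We claim that for every Borel function $\rho:(0,1)\to[0,\infty]$,

$$\liminf_nP\{Y_n'>\rho(Z)\}\ \ge\ P\{|\beta_k|>\rho(Z)\}.\tag{5.1}$$

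By Lusin's theorem, $\rho$ agrees with a continuous map into $[0,\infty]$ outside a set of arbitrarily small measure. Since $Z$ is uniform, it suffices to prove (5.1) for continuous $\rho$.

Condition on $X_0,\dots,X_n$. Then $J$ and $\theta$ are known, $g(X_0)$ is independent of $T$, and Lemma 3 applies to this sample of size $n+1$. For almost every sequence of observations, the a posteriori law of $Z$ therefore concentrates at $z=(1-\theta)t_J+\theta t_{J+1}$. The a posteriori law of $\sqrt n\,Z$, suitably centered, tends to that of the nondegenerate centered normal variable $b=(1-\theta)B(t_J)+\theta B(t_{J+1})$.

If $\rho(z)<r<\infty$, the a posteriori probability that $\rho(Z)>r$ tends to zero. So (P) gives

$$\limsup_nP\{Y_n'\le\rho(Z)\mid X_0,\dots,X_n\}\ \le\ \sup_cP\{|b-c|\le r\}=P\{|b|\le r\}.$$

Letting $r\downarrow\rho(z)$ bounds the left side by $P\{|b|\le\rho(z)\}$, a bound which is trivial if $\rho(z)=\infty$. This bound equals $P\{|\beta_k|\le\rho(Z)\mid T,X_0\}$ almost surely. Fatou's lemma now gives (5.1).

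Apply (5.1) to $\rho_s(z)=\inf\{y\ge0:W(y,z)>s\}$. This is Borel in $(s,z)$, since the infimum may be taken over rational $y$. By (1.2), used conditionally on $Z$, and Fatou's lemma,

$$\liminf_nEW(Y_n',Z)\ \ge\ \int_0^\infty P\{|\beta_k|>\rho_s(Z)\}\,ds .$$

Finally, $\beta_k$ is the value at $Z$ of the polygon inscribed in the graph of $B$ at the points $T_j$. Keep the uniform variable $Z$ fixed and add points as in (3.2). Then $\beta_k\to B(Z)$ almost surely. By Fatou's lemma and (1.2), the lower limit of the last integral as $k\to\infty$ is at least

$$\int_0^\infty P\{|B(Z)|>\rho_s(Z)\}\,ds=L.\qquad∎$$

**6. Earlier proofs; scope of the argument.** The proof in [1] expands the a posteriori density, with explicit errors, for a priori laws that shrink as $n$ grows. It also uses Anderson's inequality for convex bodies, and estimates Smirnov's exact formula term by term.

The standard later proof is that of Millar [15]; see also [16], Section 3.11. It establishes convergence of local experiments to a Gaussian shift and then applies the Hájek–Le Cam asymptotic minimax theorem, with Anderson's inequality for the Gaussian problem. That proof is short only when these results are granted. The elementary route to local minimax bounds through the van Trees inequality [17] concerns quadratic loss. Yu and Phadia [18] showed that the best invariant estimator is minimax for the maximum deviation at each $n$, which still leaves its risk to be compared with that of $S_n$.

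In the present argument the lower bound for the maximum deviation consists of Lemma 1, Lemma 3 and the few lines leading to (3.1). It needs no localization, no expansion of a likelihood or density, no limit experiment and no Brunn–Minkowski inequality. Lemma 2 serves only to show that the risk of $S_n$ converges for unbounded weight functions.

The general theory gives more in other directions. We do not obtain local minimax bounds, Millar's results for restricted families, or the multivariate theorem of [19]. Nor do we treat the further losses and multinomial problems discussed informally in Section 6 of [1].

[^1]: It is suggested in [1] that inner integrals can replace measurability altogether. For the integral over $x$ this is not so. Take $W=y^2$, and let $g$ assume each rational value on a set meeting every uncountable closed set; such a partition of the line exists by Bernstein's construction. Then $(g-F)^2$ has inner integral zero for every continuous $F$.
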